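# Optimal feedback without strong solutions for fractional stochastic Volterra equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar equation $\partial_t^\alpha u=\gamma+\dot W$ on a finite horizon, with a control $\gamma\in[0,1]$ and a running cost that is quadratic in the current state and control. For every $\alpha\in(1/2,2)$, $\alpha\neq1$, we construct deterministic $C^\infty$ weights for which the optimal control exists and is unique in law, but is not a function of the noise. The closed loop equation therefore has no strong solution. In these examples the state weight changes sign and the control weight vanishes to infinite order at the initial time. No such example exists for $\alpha=1$.

We also treat completely monotone kernels with square integrable resolvent and a constant positive control weight. The optimal feedbacks are then dense among all non-anticipative $[0,1]$-valued feedback laws if and only if the kernel satisfies a Müntz condition.

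## 1. Introduction

The object of this paper is the scalar controlled Volterra equation
$$
\begin{cases}\dfrac{d}{dt}\displaystyle\int_{-\infty}^t a(t-s)u(s)\,ds=-\lambda u(t)+\gamma(t)+\dot W(t),& t\in[0,T],\\ u(t)=0,& t\le 0.\end{cases}\tag{1.1}
$$
Here $a$ is completely monotone, $\lambda\ge0$, $W$ is a real Wiener process and the control $\gamma$ takes values in $[0,1]$. The solution is
$$
u(t)=\int_0^tK(t-r)\,dX_r,\qquad X_t=W_t+\int_0^t\gamma(r)\,dr,\tag{1.2}
$$
where $K$ is the resolvent kernel. The model case $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$, $\lambda=0$, $1/2<\alpha<1$ gives $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. We also use (1.2) with this $K$ for $1\le\alpha<2$. The cost to be minimized is
$$
\mathbb J=\mathbb E^\gamma\int_0^T\big[q(t)u(t)^2+p(t)u(t)+c(t)\gamma(t)^2\big]dt,\tag{1.3}
$$
with deterministic weights $q$, $p$ and $c\ge0$.

This is among the simplest problems in the class studied by Confortola and Mastrogiacomo [7]. Following Fuhrman and Tessitore [12], they derive an optimal feedback from a backward stochastic differential equation. In our notation their closed loop equation is
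$$
dX_t=b^*(t,X)\,dt+dW_t,\tag{1.4}
$$
with $b^*$ bounded and non-anticipative. They solve it in the weak sense, by a change of probability. This leaves open whether the feedback determines the trajectory once the noise is given, that is, whether (1.4) has a strong solution.

Without memory it does, by Zvonkin's theorem [21]. For general path-dependent drifts it need not, by Tsirelson's example [19]. However, $b^*$ comes from a smooth cost that depends only on the current state, and one may hope that this excludes Tsirelson's phenomenon.

Our main result, Theorem 7.1, shows that it does not. Let $K$ be the fractional kernel with $\alpha\in(1/2,2)$, $\alpha\ne1$. Let $c$ vanish to infinite order at $0$, for instance $c\equiv0$ or $c(t)=e^{-1/t}$. We construct $p,q\in C^\infty[0,T]$ and times $t_k\downarrow0$ such that, for every optimal control, the averages $\bar\gamma_k=t_k^{-1}\int_{t_k}^{2t_k}\gamma\,dt$ satisfy
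$$
\mathbb E^\gamma[\bar\gamma_k(1-\bar\gamma_k)]\to0,\qquad \mathbb E^\gamma\Big|\mathbb E^\gamma[\bar\gamma_k\mid W]-\tfrac12\Big|\to0.\tag{1.5}
$$
Thus, even given the whole path of the noise, the optimal decision on $(t_k,2t_k)$ is asymptotically a fair coin toss. In particular, no control adapted to the noise is optimal.

Our second result, Theorem 5.2, shows that optimality imposes almost no structure on the feedback. For constant $c>0$, every $[0,1]$-valued feedback law is a limit of optimal feedbacks for (1.3) if and only if the completely monotone kernel $K$ satisfies the Müntz condition (2.1). This is an approximate answer, for (1.1), to Kalman's inverse problem [15]. Both the constraint and the memory are needed: unconstrained linear-quadratic feedbacks are affine, and memoryless feedbacks depend only on $(t,u(t))$.

Existence of optimal controls for Volterra equations in the weak formulation is now known in considerable generality; see Cárdenas, Pulido and Serrano [6] and Fontana [11]. Abi Jaber, Miller and Pham [1] solve the unconstrained linear-quadratic problem. Bolli and de Feo [2] construct feedbacks by a smoothing method when the state enters only the final cost. On the negative side, Wang and Zhang [20, Example 5.2] obtain a problem without strong optimal control by inserting Tsirelson's functional into a path-dependent cost. Cox and Robinson [8] find equations without strong solutions in a problem of controlled planar martingales. Hess-Childs and Rowan [13] prove pathwise non-uniqueness for additive equations with irregular drift. We know of no earlier example with scalar linear dynamics, nondegenerate additive noise and a smooth cost of the current state.

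The proofs rest on one construction. A large linear cost keeps the control at zero except in a very short window. A quadratic cost placed after the window makes the decision in the window depend on a prescribed linear functional of the past. A second quadratic cost, placed before the window, cancels the first. The net effect is to add to the value function a concave function of the prescribed functional.

The approximation property behind this is akin to those of Dipierro, Savin and Valdinoci [9] and Bucur [5]. The superposition of ridge functions is familiar from neural networks [17]. For Theorem 7.1 the construction must be repeated infinitely often near $t=0$ without loss of smoothness. To achieve this we alternate finite dimensional cancellation with free decay, as Lebeau and Robbiano [16] do for the heat equation.

Section 2 fixes the assumptions and Section 3 contains the approximation lemmas. Section 4 collects the facts we need on the backward equation. Section 5 gives the basic construction and the density theorem. The cost is built in Section 6, and the closed loop equation is studied in Section 7.

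## 2. Notations and main assumptions

The horizon $T$ is fixed and $c:[0,T]\to[0,\infty)$ is bounded and Borel. The letter $C$ denotes constants depending only on $K$ and $T$; subscripts indicate further dependence. We write $x^\pm=\max(\pm x,0)$. We work under one of two hypotheses.

**Hypothesis 2.1.** The kernel $a$ is completely monotone and locally integrable, $a(0+)=\infty$ and $\lambda\ge0$. The function $K$ with Laplace transform $1/(s\hat a(s)+\lambda)$ belongs to $L^2(0,T)$.

In this case $K(t)=\int e^{-\kappa t}\mu(d\kappa)$ for a positive measure $\mu$ on $[0,\infty)$; see [18, Chapter 7]. Since $X=a*u+\lambda\int_0^\cdot u$, the processes $X$ and $u$ generate the same filtration. The *Müntz condition* is
$$
\sum_{\kappa\in\operatorname{supp}\mu}\frac1{1+\kappa}=\infty.\tag{2.1}
$$
It holds whenever $\operatorname{supp}\mu$ has a finite accumulation point, as it does for fractional $a$. By the Müntz theorem [3, Section 4.2], for each $t>0$ it is equivalent to the completeness of $\{e^{\kappa r}:\kappa\in\operatorname{supp}\mu\}$ in $L^2(0,t)$.

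**Hypothesis 2.2.** $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\alpha\in(1/2,2)$ and $\alpha\ne1$.

**Definition 2.3.** An *admissible control system* consists of a filtered probability space with probability $\mathbb P^\gamma$, a Wiener process $W$ for its filtration, and a progressive process $\gamma$ with values in $[0,1]$. It is *optimal* if it minimizes (1.3) among all such systems. It is *strong* if $\gamma$ is adapted to the augmented filtration of $W$.

By Girsanov's theorem, $X$ is a Wiener process under an equivalent probability $\mathbb P$, and both densities have second moment at most $e^T$. The symbols $\mathbb E$ and $\|\cdot\|_\nu$ refer to $\mathbb P$. Thus
$$
\mathbb E^\gamma|\xi|\le C\|\xi\|_2,\qquad \mathbb E|\xi|\le C(\mathbb E^\gamma\xi^2)^{1/2}.\tag{2.2}
$$
Let $(\mathcal F_t)$ be the augmented filtration of $X$. We put
$$
\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t],\qquad \|\xi\|_\circ=\|\xi-\mathbb E\xi\|_2,\qquad X_t(g)=\int_0^tg\,dX.
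$$
We write $I_l^t$ for the multiple Wiener–Itô integral over $(0,t)^l$. The *integrand* of $\xi\in L^2(\mathcal F_T)$ is the process $\tilde Z$ such that $\xi=\mathbb E\xi+\int_0^T\tilde Z\,dX$.

## 3. The analytical setting

Put $K_s(r)=K(s-r)$ and $\mathcal K_lw=\int w(s)K_s^{\otimes l}\,ds$ for $l=1,2$. For $w\in C_c^\infty(t,T)$ we have
$$
\mathbb E_t\int wu\,ds=X_t(\mathcal K_1w),\qquad \mathbb E_t\int wu^2ds=\mathrm{const}+I_2^t(\mathcal K_2w).\tag{3.1}
$$

**Lemma 3.1.** *Assume Hypothesis 2.1 and (2.1). Let $I\subset(t,\infty)$ be an open interval.*

1. *The functions $\mathcal K_1w$, $w\in C_c^\infty(I)$, are dense in $L^2(0,t)$.*
2. *For $\tilde w\in C_c^\infty(t,\infty)$, the function $\mathcal K_2\tilde w$ is a limit in $L^2((0,t)^2)$ of functions $\mathcal K_2w$ with $w\in C_c^\infty(I)$.*

*Proof.* Let $f\in L^2((0,t)^l)$ be orthogonal to all $\mathcal K_lw$ with $w\in C_c^\infty(I)$. The function $s\mapsto\langle f,K_s^{\otimes l}\rangle$ is analytic on $(t,\infty)$ and vanishes on $I$, so it vanishes identically. This proves 2. For $l=1$, uniqueness of the Laplace transform gives $\int_0^te^{\kappa r}f(r)\,dr=0$ on $\operatorname{supp}\mu$, and hence $f=0$. ∎

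For the fractional kernel we need approximations whose cost is polynomial in the accuracy. Under Hypothesis 2.2,
$$
K_s(r)=\sum_{i\ge0}\beta_i\,s^{\alpha-1-i}r^i\quad(0\le r<s),\qquad C^{-1}2^{-i}\le|\beta_i|\le C.\tag{3.2}
$$
The lower bound is where $\alpha\neq1$ is used. Fix a nonzero function $\chi_0\ge0$ in $C_c^\infty(1/2,1)$.

**Lemma 3.2.** *Assume Hypothesis 2.2. There are constants $\rho\ge8$ and $D_0$ such that the following holds for $0<\varepsilon<1/2$.*

1. *If $g$ is entire, real on $\mathbb R$ and bounded by $1$ on the unit disc, there is $w\in C_c^\infty(1/2,1)$ with $|\mathcal K_1w-g|\le\varepsilon$ on $[0,1/\rho]$.*
2. *If $\tilde w\in C_c^\infty(1,\rho)$ and $|\tilde w|\le1$, there is $w\in C_c^\infty(1/2,1)$ with $|\mathcal K_2w-\mathcal K_2\tilde w|\le\varepsilon$ on $[0,1/\rho]^2$.*

*In both cases $\|w\|_{C^j}\le C_j\varepsilon^{-D_0}$ for all $j$.*

*Proof.* The coefficients of a polynomial $P$ of degree less than $n$ are bounded by $B_0^n\big(\int\chi_0(s)P(1/s)^2ds\big)^{1/2}$, with $B_0$ an absolute constant. This follows by expanding $P$ in Legendre polynomials on a fixed interval. Hence the Gram matrix $\big(\int\chi_0s^{-i-j}ds\big)_{i,j<n}$ has an inverse of norm at most $nB_0^{2n}$.

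Let $\nu\in\{\alpha-1,2\alpha-2\}$ and let numbers $|m_i|\le C2^i$ be given. We can then find $w=s^{-\nu}\chi_0(s)P(1/s)$ with
$$
\int w\,s^{\nu-i}ds=m_i\quad(i<n),\qquad \|w\|_{C^j}\le C_jB^n,
$$
where $B\ge1$ is absolute. Put $\rho=8B$.

For 1, write $g=\sum g_ir^i$, where $|g_i|\le1$, and take $\nu=\alpha-1$, $m_i=g_i/\beta_i$. For 2, take $\nu=2\alpha-2$ and $m_i=\int\tilde w\,s^{\nu-i}ds$. By (3.2), in both cases the homogeneous terms of degree $i<n$ in the error vanish. The term of degree $i\ge n$ is at most $CB^n(i+1)(2/\rho)^i$. The error is therefore at most $CB^n(4/\rho)^n=C2^{-n}$. Choose the least $n$ for which this is at most $\varepsilon$. ∎

## 4. The backward stochastic differential equation

It is convenient to add to (1.3) a term $\mathbb E^\gamma\int_0^Tz\gamma\,dt$, where $z\in C^\infty[0,T]$ vanishes near $T$. This does not enlarge the class of problems. Indeed, extend $z$ by zero beyond $T$ and put
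$$
\tilde p(t)=\lambda z(t)-\int_0^\infty a(s)z'(t+s)\,ds\quad\text{or}\quad \tilde p(t)=\int_0^\infty\frac{s^{1-\alpha}}{\Gamma(2-\alpha)}z''(t+s)\,ds,
$$
under Hypothesis 2.1 or 2.2 respectively. Then $\tilde p\in C^\infty[0,T]$ and $z(t)=\int_t^TK(s-t)\tilde p(s)\,ds$. So for every admissible system
$$
\mathbb E^\gamma\int_0^Tz\gamma\,dt=\mathbb E^\gamma\int_0^T\tilde p\,u\,dt.\tag{4.1}
$$

We call a triple $(q,p,z)$ of smooth functions the *data*. The Hamiltonian is
$$
\psi(t,S)=\min_{0\le\gamma\le1}\big(\gamma S+c(t)\gamma^2\big).
$$
It is $1$-Lipschitz in $S$ and satisfies
$$
-S^-\le\psi(t,S)\le0,\qquad|\psi(t,S)+S^-|\le c(t).\tag{4.2}
$$
The only minimizer is $0$ when $S>0$, and it is $1$ when $S<-2c(t)$. We usually omit the argument $t$.

Let $(Y,Z)$ be the square integrable solution of
$$
Y_t=\int_t^T\big[qu^2+pu+\psi(z+Z)\big]ds-\int_t^TZ\,dX,\tag{4.3}
$$
and put $S=z+Z$. On $[t,T]$ the solution depends only on the data on $[t,T]$. We may therefore construct the data backwards in time.

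The following verification result is standard; compare [7, 11].

**Proposition 4.1.** *Optimal systems exist. A system is optimal if and only if $\gamma(t)$ is a minimizer in the definition of $\psi(t,S_t)$, almost surely for almost every $t$.*

*Proof.* Substitute $dX=dW+\gamma\,dt$ in (4.3). The integral $\int Z\,dW$ has mean zero under $\mathbb P^\gamma$, by (2.2) and the Burkholder–Davis–Gundy inequality. We obtain the fundamental relation
$$
\mathbb J+\mathbb E^\gamma\int_0^Tz\gamma\,dt=Y_0+\mathbb E^\gamma\int_0^T\big[\gamma S+c\gamma^2-\psi(S)\big]dt.\tag{4.4}
$$
The last integrand is nonnegative. It vanishes for the weak solution of (1.4) given by Girsanov's theorem, with $b^*$ the smallest minimizer. ∎

**Lemma 4.2.** *Let $s<t$, $\nu\in\{2,4\}$ and $\xi\in L^\nu(\mathcal F_t)$. Let $f$ be progressive with $\int_s^t|f|\in L^\nu$, and let $\tilde Z$ be the integrand of $\xi+\int_s^tf$. Then*
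$$
\Big\|Y_s-\mathbb E_s\Big[\xi+\int_s^tf\Big]\Big\|_\nu+\|Z-\tilde Z\|_{L^2(\Omega\times(s,t))}\le C\|Y_t-\xi\|_\nu+C\Big\|\int_s^t|\Delta|\Big\|_\nu,
$$
*where $\Delta=qu^2+pu+\psi(z+\tilde Z)-f$. For $\nu=2$, the two norms involving $Y$ may both be replaced by $\|\cdot\|_\circ$.*

*Proof.* Put $\tilde Y_r=\mathbb E_r[\xi+\int_r^tf]$. The pair $(Y-\tilde Y,Z-\tilde Z)$ solves a backward equation whose generator is bounded by $|\Delta|+|Z-\tilde Z|$. The claim is the standard $L^\nu$ estimate for such equations [4, Proposition 3.2]. For the last assertion, add a constant to $\xi$. ∎

We record two facts about intervals on which $z\ge0$. First, suppose that the data on $(s,t)$ are $(q,0,\bar z)$ with a constant $\bar z>0$. Then $|\psi(\bar z+\tilde Z)|\le\tilde Z^2/\bar z$. Lemma 4.2 with $f=qu^2$ and the Burkholder–Davis–Gundy inequality give
$$
\Big\|Y_s-\mathbb E_s\Big[\xi+\int_s^tqu^2\Big]\Big\|_\circ\le C\|Y_t-\xi\|_\circ+\frac C{\bar z}\Big\|\xi+\int_s^tqu^2\Big\|_4^2.\tag{4.5}
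$$
Second, suppose that $q=p=0$ and $z\ge0$ on $(s,t)$. Then $|\psi(z+Z)|\le|Z|$, so $Y$ is a martingale on $[s,t]$ after a Girsanov change with drift bounded by $1$. By Hölder's inequality, for every constant $v$,
$$
|Y_s-v|\le C\big(\mathbb E_s|Y_t-v|^{3/2}\big)^{2/3}.\tag{4.6}
$$

## 5. The optimal feedback laws

We call *profile* a function
$$
G(x)=x^2+\theta\cos(x+\varphi),\qquad|\theta|\le1,\quad\varphi\in\mathbb R.
$$
Since $1\le G''\le3$, the inverse $y=(G')^{-1}$ is smooth. Its derivatives of each order $j\geq1$ are bounded uniformly in $\theta$ and $\varphi$, and $|y(x)|\le(|x|+1)/2$.

The next proposition is the basic construction described in the introduction.

**Proposition 5.1.** *Let $0<\tau_0<\tau_1<\tau_2<T$, $g\in L^2(0,\tau_1)$, $A>0$, $\xi\in L^4(\mathcal F_{\tau_2})$ and $0<\varepsilon<1/2$. Let $G$ be a profile. Assume one of the following.*

- *(a) Hypothesis 2.1 and (2.1) hold.*
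- *(b) Hypothesis 2.2 holds, $\tau_2=\rho\tau_1=\rho^2\tau_0$, and $g$ is entire. The numbers $1/\tau_2$, $A$, $\|\xi\|_4$, $\sup_{(0,\tau_2)}c$ and the maximum of $|g|$ on the complex disc of radius $\tau_2$ are at most $1/\varepsilon$.*

*Then for every sufficiently large $\bar z$ there are data on $[\tau_0,\tau_2]$ with the following properties. They equal $(0,0,\bar z)$ near the endpoints, and $z=\bar z$ outside an interval of length $\varepsilon$. Whatever the data on $[\tau_2,T]$,*
$$
\big\|Y_{\tau_0}-\mathbb E_{\tau_0}[\xi-AG(X_{\tau_1}(g))]\big\|_\circ\le C\big(\|Y_{\tau_2}-\xi\|_\circ+\varepsilon\big).\tag{5.1}
$$
*In case (b) there is $D\ge1$, depending only on $\alpha$ and $T$, such that every $\bar z\ge\varepsilon^{-D}$ is allowed and*
$$
|q|,\ |p|,\ z^-\le\varepsilon^{-D},\qquad\|(q,p,z)\|_{C^j}\le C_j\,\bar z\,\varepsilon^{-D(j+1)}.\tag{5.2}
$$

*Proof.* Put $V=X_{\tau_1}(g)$.

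*First step: the profile.* For $R\ge1$ let $G_R(x)=\int_{-R}^R(y(r)-x)^+dr$. Then $G_R'+R$ is the truncation of $G'$ to $[-R,R]$, so $|G_R'+R-G'|\le(G')^2/R$. Hence
$$
A\|G_R(V)+RV-G(V)\|_\circ\le CA\big(1+\|g\|_{L^2(0,\tau_1)}^3\big)/R.
$$
Fix $R$ so that the right side is at most $\varepsilon$.

*Second step: the cost after the window.* By Lemma 3.1 or 3.2, choose $w\in C_c^\infty(\tau_1,\tau_2)$ with $AR\|\mathcal K_1w-g\|_{L^2(0,\tau_1)}\le\varepsilon$. Put
$$
p=-ARw,\qquad q_2(s)=\frac{w(s)}{2K(s-\tau_1)},\qquad\xi_0=\xi+\int pu\,ds-AG_R(V).
$$
At times $t$ to the left of $\operatorname{supp}w$, the integrand of $\int q_2u^2ds$ is $U_t=2X_t(\mathcal K_2q_2(t,\cdot))$. It is $1/2$-Hölder continuous in $L^2$ near $\tau_1$, and $U_{\tau_1}=X_{\tau_1}(\mathcal K_1w)$. Choose $\delta\le\varepsilon/4$ so that $\tau_1+4\delta$ lies to the left of $\operatorname{supp}w$ and
$$
AR\|U_t-V\|_2\le2\varepsilon\ \text{ on }[\tau_1,\tau_1+4\delta],\qquad\sqrt\delta\,\|\xi_0\|_2+\delta\sup_{(0,\tau_2)}c\le\varepsilon.\tag{5.3}
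$$
Set $\Lambda=AR/\delta$.

*Third step: the cost before the window.* By the same lemmas, choose $q_1\in C_c^\infty(\tau_0,\tau_1)$ with $\Lambda\|\mathcal K_2(q_1+q_2)\|_{L^2((0,\tau_0)^2)}\le\varepsilon$. Put $q=\Lambda(q_1+q_2)$ and $\xi_1=\xi_0+\int qu^2ds$. By (3.1),
$$
\big\|\mathbb E_{\tau_0}[\xi_1-\xi+AG(V)]\big\|_\circ\le4\varepsilon.\tag{5.4}
$$

*Fourth step: the window.* Let $I=[\tau_1+\delta,\tau_1+3\delta]$ and
$$
z_0(t)=-\Lambda\,y\big(R(t-\tau_1-2\delta)/\delta\big).
$$
A change of variables gives $\int_I(z_0+\Lambda V)^-dt=AG_R(V)$. For $\delta'<\delta$ let $\chi$ be a standard cutoff, equal to $1$ on $I$ and supported in its $\delta'$-neighbourhood. Put $z=\chi z_0+(1-\chi)\bar z$. Then $z^-\le2\Lambda R$.

Apply Lemma 4.2 on $(\tau_0,\tau_2)$ with
$$
f=qu^2+pu-\mathbf 1_I(z_0+\Lambda V)^-.
$$
We have $\xi+\int f=\xi_1$, so $\tilde Z$ is the integrand of $\xi_1$. We estimate $\|\int|\Delta|\|_2$ on three sets, using (4.2).

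- On $I$ we have $\tilde Z=\Lambda U+Z^0$, where $Z^0$ is the integrand of $\xi_0$. Thus $|\Delta|\le c+\Lambda|U-V|+|Z^0|$. By (5.3), this set contributes at most $C\varepsilon$.
- On the two intervals of length $\delta'$ adjacent to $I$ we have $|\Delta|\le2\Lambda R+|\tilde Z|$. They contribute at most $4\Lambda R\delta'+\sqrt{2\delta'}\,\|\xi_1\|_2$.
- Elsewhere $|\Delta|\le\tilde Z^2/\bar z$. This contributes at most $C\|\xi_1\|_4^2/\bar z$.

The variable $\xi_1$ does not depend on $\delta'$ or $\bar z$. Taking $\delta'$ small and $\bar z\ge\|\xi_1\|_4^2/\varepsilon$, and using (5.4), we obtain (5.1).

In case (b) we use Lemma 3.2 after dilating time, by $\tau_2$ for $w$ and by $\tau_1$ for $q_1$. Consider, in this order, the quantities
$$
R,\quad\|w\|_\infty,\quad\|\xi_0\|_4,\quad\text{the Hölder constant of }U\text{ on }[\tau_1,2\tau_1],\quad1/\delta,\quad\Lambda,\quad\|q_1\|_\infty,\quad\|\xi_1\|_4,\quad1/\delta'.
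$$
Each can be taken bounded by a fixed polynomial in $1/\varepsilon$ and the preceding ones. Each differentiation of the data costs a further factor $1/\tau_1$, $R/\delta$ or $1/\delta'$, up to constants $C_j$. This proves (5.2). ∎

A *feedback law* is a progressively measurable map $b:[0,T]\times C[0,T]\to[0,1]$.

**Theorem 5.2.** *Assume Hypothesis 2.1 and let $c$ be a positive constant. The following are equivalent.*

1. *The Müntz condition (2.1) holds.*
2. *For every feedback law $b$ and every $\varepsilon>0$ there are $p,q\in C^\infty[0,T]$ such that every optimal system for (1.3) satisfies*
$$\mathbb E^\gamma\int_0^T|\gamma(t)-b(t,X)|\,dt<\varepsilon.$$

*Proof.* Assume (2.1) and fix $\tau\in(0,T)$. We first show that, for any $F\in L^2(\mathcal F_\tau)$, suitable data on $[\tau,T]$ make $\|Y_\tau-F\|_\circ$ arbitrarily small.

Take a nonzero $\chi\ge0$ in $C_c^\infty(\tau,T)$. By Lemma 3.1, $\mathcal K_2\chi$ is the kernel of an injective nonnegative Hilbert–Schmidt operator on $L^2(0,\tau)$. By density we may assume
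$$
F=\sum_{i\le L_0}x_i\cos(X_\tau(g_i)+\varphi_i),
$$
where each $g_i$ is a finite combination of its eigenfunctions. For large $M$ the operator $M\mathcal K_2\chi-\sum_{i\le L_0}g_i^{\otimes2}$ is nonnegative. It therefore equals a series $\sum_{i>L_0}g_i^{\otimes2}$ converging in $L^2((0,\tau)^2)$.

Let $A>\max|x_i|$ and put $G_i(x)=x^2-(x_i/A)\cos(x+\varphi_i)$, with $x_i=0$ for $i>L_0$. By (3.1),
$$
\Big\|AM\,\mathbb E_\tau\!\int\chi u^2ds-A\sum_{i\le L}G_i(X_\tau(g_i))-F\Big\|_\circ\to0\qquad(L\to\infty).
$$
Around $\operatorname{supp}\chi$ use the data $(AM\chi,0,\bar z)$, and let $z$ decrease to zero further to the right, where $Y=0$. Between $\tau$ and $\operatorname{supp}\chi$ apply Proposition 5.1 on $L$ consecutive intervals, with the $g_i$ extended by zero. For large $\bar z$, (4.5) and (5.1) prove the claim.

Now put $S^b=-2cb$ and $F=\int_0^\tau S^bdX-\int_0^\tau\psi(S^b)\,dt$. Extend the data to $[0,\tau]$ with $q=p=0$, $z\ge0$, and $z=0$ on $[0,\tau-\delta]$. Lemma 4.2 with $\xi=F$ and $f=\psi(S^b)$ gives
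$$
\|Z-S^b\|_{L^2(\Omega\times(0,\tau))}\le C(\|Y_\tau-F\|_\circ+c\delta).
$$
On $[0,\tau-\delta]$ the optimal control is the projection of $-Z/(2c)$ onto $[0,1]$, so $|\gamma-b|\le|Z-S^b|/(2c)$. Taking $\tau$ close to $T$ and $\delta$ small, we obtain 2 from (2.2) and (4.1).

Conversely, suppose that (2.1) fails and let $\tau=T/2$. Some nonzero $g\in L^2(0,\tau)$ is orthogonal to all $K_s$, $s>\tau$. On $[\tau,T]$, equation (4.3) can be solved in the filtration generated by the variables $X_\tau(K_s)$, $s>\tau$, and the increments of $X$ after $\tau$. By uniqueness, the optimal feedback on $[\tau,T]$ is independent of $X_\tau(g)$ under $\mathbb P$. For $b(t,X)=\mathbf 1_{\{t>\tau,\ X_\tau(g)>0\}}$ we get $\mathbb E\int_\tau^T|\gamma-b|\,dt=T/4$, whatever $p$ and $q$ are. By (2.2), statement 2 fails. ∎

## 6. Construction of the cost

From now on we assume Hypothesis 2.2 and
$$
c(t)=O(t^N)\quad\text{as }t\downarrow0,\quad\text{for every }N.\tag{6.1}
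$$
Let $\mathcal P_m$ be the space of polynomials of degree less than $m$, and let $\mathcal G_s^m=\sigma(X_s(g):g\in\mathcal P_m)$. Denote by $K_s^{(m)}\in\mathcal P_m$ the truncation of the series (3.2). Expansion in Legendre polynomials gives
$$
\int_0^sg^2dr\le m^2\,\frac s{s'}\int_0^{s'}g^2dr,\qquad g\in\mathcal P_m,\quad s\le s'.\tag{6.2}
$$
The next lemma cancels the low order part of a functional. We state it for a Wiener process $X$ on $[0,1]$, and put $r_i=\frac12\rho^{2-2i}$.

**Lemma 6.1.** *For $m\ge2$ there are $M>0$ and $g_1,\dots,g_L\in\mathcal P_m$ with the following property. For each $F\in L^2(\mathcal G_1^m)$ there are profiles $G_i$ and $0<A\le C_m(1+\|F\|_2)$ such that*
$$
\Xi=F+AM\int\chi_0u^2ds-A\sum_{i\le L}G_i(X_{r_i/\rho}(g_i))
$$
*satisfies $\|\mathbb E_s\Xi\|_\circ\le C_m(1+\|F\|_2)s^{m/2}$ for $s\le r_{L+1}$.*

*Proof.* Let $E$ be the direct sum of the symmetric tensor powers of $\mathcal P_m$ of orders $1,\dots,m$. The vectors
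$$
\mathbf v(g,\varphi)=\big(\cos(\varphi+l\pi/2)\,g^{\otimes l}/l!\big)_{l=1}^m
$$
span $E$. To see this, take a linear form that annihilates them all. Replacing $g$ by its multiples separates the orders $l$, and polarization then shows that the form is zero. Choose a basis $\mathbf v(g_i,\varphi_i)$, $i\le L_0$.

Since all $\beta_i$ are nonzero, the polynomials $K_s^{(m)}$ span $\mathcal P_m$ as $s$ ranges over any interval. Hence $Q=\int\chi_0(s)(K_s^{(m)})^{\otimes2}ds$ is positive definite. For large $M$ we can therefore complete the list of the $g_i$ so that $MQ=\sum_{i\le L}g_i^{\otimes2}$. On $(0,s)^2$ we have $|\mathcal K_2\chi_0-Q|\le C_ms^m$. By (3.1), the quadratic terms of $\mathbb E_s\Xi$ cancel up to a constant and an error of norm at most $C_mAs^m$.

Write $F=\mathbb EF+\sum_lI_l^1(f_l)$. Then $(f_l)_{l\le m}\in E$, so
$$
(f_l)_{l\le m}=\sum_{i\le L_0}x_i\mathbf v(g_i,\varphi_i),\qquad|x_i|\le C_m\|F\|_2.
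$$
Put $d_i=\exp\big(-\frac12\int_0^{r_i/\rho}g_i^2\big)$. For $s\le r_i/\rho$,
$$
\mathbb E_s\cos(X_{r_i/\rho}(g_i)+\varphi_i)=d_i\sum_{l\ge0}\frac{\cos(\varphi_i+l\pi/2)}{l!}I_l^s(g_i^{\otimes l}).
$$
Take $A=1+\max|x_i|/d_i$. Let $G_i$ have parameters $\theta_i=x_i/(Ad_i)$ and $\varphi_i$ for $i\le L_0$, and $\theta_i=0$ otherwise. The cosines then cancel the chaoses of orders $1,\dots,m$ of $\mathbb E_sF$. By (6.2), the chaoses of higher order have total norm at most $C_m(1+\|F\|_2)s^{m/2}$. ∎

We come to the inductive step. It passes from time $t$ to an earlier time $t'$. It switches the control off on most of $(2t',t)$, and on $(t',2t')$ it makes the control follow the sign of a rapidly oscillating functional of the past.

**Proposition 6.2.** *There are a constant $D'$ and numbers $t^*(n)>0$, $n\ge1$, with the following property. Let $t\le t^*(n)$, $t'=t^{1+1/n}$ and $t^4\le t''\le t'$. Put*
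$$
h(r)=\frac\pi{t''}\,t^{10r/t'},\qquad\Theta=X_{t'}(h).
$$
*Suppose that data are given on $[t,T]$, that they vanish near $t$, that $|q|,|p|\le1$, and that $\|Y_t\|_\circ\le t^n$. Then they can be extended to $[t',T]$ by functions in $C_c^\infty(t',t)$ so that:*

1. *$\|(q,p,z)\|_{C^j[t',t]}\le C_jt^{\,n-D'(j+1)}$ for all $j$;*
2. *$\|Y_{t'}\|_\circ\le(t')^{n+1}$;*
3. *for any further extension to $[0,T]$ and any optimal system,*
$$
\mathbb E^\gamma\int_{2t'}^t\gamma\,ds\le(t')^2,\qquad\frac1{t'}\,\mathbb E^\gamma\int_{t'}^{2t'}\big|\gamma-\mathbf 1_{\{\sin\Theta<0\}}\big|\,ds\le Ct^{1/8}.
$$

*The constants $D'$, $C_j$ and $C$ do not depend on $n$.*

*Proof.* Set
$$
m=2n(n+32),\qquad\sigma=t^{1+1/(2n)},\qquad\varepsilon=t^{21\rho^4},\qquad\bar z=\varepsilon^{-2D}.
$$
Throughout, $t$ is small depending on $n$. In particular $5m^2\sigma\le t/2$ and $2\rho^4t'<\sigma r_{L+1}$, with $L$ from Lemma 6.1. Note that $t'\ge t^2$.

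Dividing $q,p,z,c$ by $t^n$ divides $(Y,Z)$ by $t^n$ and leaves the optimal systems unchanged. We work in these units. Then $\|Y_t\|_\circ\le1$, and $|q|,|p|\le t^{-n}$ on $[t,T]$. By (6.1), $c\le\varepsilon$ on $(0,t)$.

*First step: reduction to finitely many variables.* On $[\sigma,t]$ take $q=p=0$. Let $z=\bar z$ on $[\sigma,t-\varepsilon]$, and let $z$ decrease by a standard cutoff so as to vanish near $t$.

Fix $s\in[\sigma,5m^2\sigma]$. For $r\ge t$ put $\hat u(r)=u(r)-X_s(K_r-K_r^{(m)})$. By (3.2),
$$
\|u(r)-\hat u(r)\|_2\le C\sqrt s\,r^{\alpha-1}(s/r)^m\le C(s/t)^m.
$$
Solve (4.3) on $[s,T]$ with $\hat u$ in place of $u$. This can be done in the filtration generated by $\mathcal G_s^m$ and the increments of $X$ after $s$. The value $F_s$ of this solution at time $s$ is therefore $\mathcal G_s^m$-measurable. Since $u$ and $\hat u$ are jointly Gaussian, Lemma 4.2 with $\nu=4$ gives
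$$
\|Y_s-F_s\|_4\le Ct^{-n}(s/t)^m\le C_nt^{32}.\tag{6.3}
$$

We also need a bound on $F_\sigma$ in $L^4$. Let $v=\mathbb EY_t$ and $s=5m^2\sigma$. By (4.6) and (6.3), $\|F_s-v\|_2\le C_n$. By (6.2), $\mathbb E_\sigma$ has squared norm at most $1/5$ on the Gaussian space generating $\mathcal G_s^m$. Nelson's hypercontractivity theorem [14, Theorems 4.9 and 5.1] then gives
$$
\|\mathbb E_\sigma\Phi\|_{8/3}\le\|\Phi\|_{4/3}\qquad\text{for }\mathcal G_s^m\text{-measurable }\Phi.
$$
Apply this to $\Phi=|F_s-v|^{3/2}$ and use (4.6) on $(\sigma,s)$ together with (6.3). We get $\|Y_\sigma-v\|_4\le C_n$. Hence the $\mathcal G_\sigma^m$-measurable variable $F=F_\sigma-v$ satisfies
$$
\|F\|_4\le C_n,\qquad\|Y_\sigma-F\|_\circ\le C_nt^{32}.
$$

*Second step: cancellation.* Apply Lemma 6.1 to $F$ and the Wiener process $\sigma^{-1/2}X_{\sigma\,\cdot}$. We produce the terms of $\Xi$ one after another.

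- On $[\sigma/2,\sigma]$ use the data $\big(AM\sigma^{-2\alpha}\chi_0(\cdot/\sigma),\,0,\,\bar z\big)$.
- On $[\sigma r_{i+1},\sigma r_i]$, $i=1,\dots,L$, use Proposition 5.1(b) with the amplitude $A$, the profile $G_i$ and $g=\sigma^{-1/2}g_i(\cdot/\sigma)$. Take for $\xi$ the conditional expectation, at time $\sigma r_i$, of $F$ plus the terms already produced.
- On $[2\rho^4t',\sigma r_{L+1}]$ use the data $(0,0,\bar z)$.

Here $A$ and the $L^4$ norms of the variables $\xi$ are at most $C_n$. All the quantities listed in (b) are thus at most $C_nt^{-2}\le1/\varepsilon$. From (4.5), (5.1) and Lemma 6.1 we obtain
$$
\|Y_{2\rho^4t'}\|_\circ\le C_n\big(t^{32}+\varepsilon+(t'/\sigma)^{m/2}\big)\le C_nt^{16}.
$$

*Third step: the oscillating functional.* Put $g_\pm=h\pm t$. Apply Proposition 5.1(b) twice more, with amplitude $t^{12}$.

- On $[2\rho^2t',2\rho^4t']$ use $g_-$, the profile $x^2$ and $\xi=0$.
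- On $[2t',2\rho^2t']$ use $g_+$, the profile $x^2+\cos x$, and for $\xi$ the term just produced.

This is allowed because $|g_\pm|\le4t^{-4-20\rho^4}\le1/\varepsilon$ on the disc of radius $2\rho^4t'$. We obtain $\|Y_{2t'}-\xi^*\|_\circ\le C_nt^{16}$, where
$$
\xi^*=-t^{12}\,\mathbb E_{2t'}\big[X_{2\rho^3t'}(g_-)^2+X_{2\rho t'}(g_+)^2+\cos X_{2\rho t'}(g_+)\big].
$$
On $(t',2t')$ the integrand $\tilde Z$ of $\xi^*$ is given by
$$
t^{-12}\tilde Z_s=-4h(s)X_s(h)-4t^2X_s+g_+(s)\exp\Big(-\tfrac12\int_s^{2\rho t'}g_+^2\Big)\sin X_s(g_+).
$$
We have $h\le\pi t^{-4}$ on $[0,\infty)$ and $h\le\pi t^6$ on $[t',\infty)$. Therefore
$$
\|t^{-13}\tilde Z_s-\sin\Theta\|_2\le Ct\quad(t'<s<2t'),\qquad\|\xi^*\|_2\le Ct^4.\tag{6.4}
$$

On $[t',2t']$ take $q=p=0$. Let $z=0$ on $[t',2t'-\varepsilon]$, and let $z$ then increase to $\bar z$ by a standard cutoff. In Lemma 4.2 with $f=0$ we have $|\Delta|\le|\tilde Z|$. So
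$$
\|Y_{t'}-\mathbb E_{t'}\xi^*\|_\circ+\|Z-\tilde Z\|_{L^2(\Omega\times(t',2t'))}\le C_nt^{16}+Ct^{13}t'\le Ct^{13}t'.\tag{6.5}
$$

*Fourth step: conclusion.* By (5.2) and the explicit formulas above, the new data have $C^j$ norm at most $C_j\varepsilon^{-D(j+3)}$. Multiplying by $t^n$ gives assertion 1 with $D'=63\rho^4D$.

By (6.4) and (6.5), $\|Y_{t'}\|_\circ\le t^3$. Since $t^{n+3}\le(t')^{n+1}$, assertion 2 follows.

For assertion 3, consider first the interval $(2t',t)$. Lemma 4.2 with $\xi=0$ and $f=0$ gives $\|Z\|_{L^2(\Omega\times(2t',t))}\le C\varepsilon^{-D}$. Moreover $z=\bar z$ outside a set of length $(L+3)\varepsilon$. By Chebyshev's inequality, the set of times at which $S\le0$ has expected length at most $C_n\varepsilon$ under $\mathbb P$. An optimal control vanishes off this set. By (2.2),
$$
\mathbb E^\gamma\int_{2t'}^t\gamma\,ds\le C_n\sqrt\varepsilon\le(t')^2.
$$

On $(t',2t')$, estimates (6.4) and (6.5) give
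$$
\frac1{t'}\,\mathbb E\int_{t'}^{2t'}|t^{-13}Z_s-\sin\Theta|^2ds\le Ct.
$$
The variable $\Theta$ is centred Gaussian, and its variance is at least $1$ for small $t$. Hence
$$
\mathbb P(|\sin\Theta|\le x)\le Cx\qquad(x>0).\tag{6.6}
$$
Suppose that $s<2t'-\varepsilon$, that $|t^{-13}Z_s-\sin\Theta|\le t^{1/4}$ and that $|\sin\Theta|>3t^{1/4}$. Then $S_s=Z_s$ has the sign of $\sin\Theta$, and $|S_s|>2c(s)$. An optimal control thus equals $\mathbf 1_{\{\sin\Theta<0\}}$ at time $s$. The proportion of times in $(t',2t')$ at which one of the three conditions fails has $\mathbb P$-expectation at most $Ct^{1/4}$. By (2.2), its $\mathbb P^\gamma$-expectation is at most $Ct^{1/8}$. ∎

## 7. The closed loop equation

**Theorem 7.1.** *Assume Hypothesis 2.2 and (6.1). There are $p,q\in C^\infty[0,T]$ and times $t_k\downarrow0$ such that every optimal system for (1.2)–(1.3) satisfies (1.5). Optimal systems exist, but in none of them is $\gamma$ measurable with respect to the completed $\sigma$-field of $W$. In particular, none of them is strong.*

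*Proof.* *First step: the data.* Decrease the numbers $t^*(n)$ so that
$$
\sum_{j\ge0}s_j^{1/(16n)}\log(1/s_j)\le2^{-n}\qquad\text{whenever }s_0\le t^*(n)\text{ and }s_{j+1}=s_j^{1+1/n}.\tag{7.1}
$$
Choose $n_0\ge D'+1$ and $t_0\le t^*(n_0)$ with $t_0<T$ and $C_0t_0\le1$, where $C_0$ is the constant in Proposition 6.2(1). Put $t_{k+1}=t_k^{1+1/n_k}$. Let $n_{k+1}=n_k+1$ if $t_{k+1}\le t^*(n_k+1)$, and $n_{k+1}=n_k$ otherwise. Then $t_k\le t^*(n_k)$, $t_k\to0$ and $n_k\to\infty$.

Take zero data on $[t_0,T]$, so that $Y_{t_0}=0$. Apply Proposition 6.2 successively with $(n,t,t',t'')=(n_k,t_k,t_{k+1},t_{k+2})$. Assertions 1 and 2 reproduce its hypotheses at the next step. By assertion 1, all derivatives of the data tend to zero at time $0$, so the data belong to $C^\infty[0,T]$. Finally, absorb $z$ into $p$ by (4.1).

*Second step: a recursion for the decisions.* Fix an optimal system. For $k\ge1$ put
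$$
h_k(r)=\frac\pi{t_{k+1}}\,t_{k-1}^{10r/t_k},\qquad\Theta_k=\int_0^{t_k}h_k\,dX,\qquad\Phi_k=\int_0^{t_k}h_k\,dW,\qquad B_k=\mathbf 1_{\{\sin\Theta_k<0\}}.
$$
Assertion 3 of Proposition 6.2 reads
$$
\mathbb E^\gamma\int_{2t_k}^{t_{k-1}}\gamma\,ds\le t_k^2,\qquad\frac1{t_k}\,\mathbb E^\gamma\int_{t_k}^{2t_k}|\gamma-B_k|\,ds\le Ct_{k-1}^{1/8}.\tag{7.2}
$$
Set
$$
\eta_k=t_k^{1/8}+\frac{t_{k+1}}{t_k}\log\frac1{t_k}+\frac{t_{k+2}}{t_{k+1}},\qquad e_k=\sum_{i\ge k}\sqrt{\eta_i}.
$$
By (7.1), $e_k\to0$.

Split the integral $\Theta_k-\Phi_k=\int_0^{t_k}h_k\gamma\,dr$ at $2t_{k+2}$, $t_{k+1}$ and $2t_{k+1}$. We have $0\le h_k\le\pi/t_{k+1}$ throughout, and $t_{k+1}h_k=\pi+O(\eta_k)$ on $(t_{k+1},2t_{k+1})$. Hence (7.2) gives
$$
\mathbb E^\gamma|\Theta_k-\Phi_k-\pi B_{k+1}|\le C\eta_k.
$$
Let $\zeta_k=1-2B_k$ and $\omega_k(W)=\operatorname{sign}\sin\Phi_k$. Under $\mathbb P^\gamma$ the variable $\Phi_k$ satisfies (6.6). Markov's inequality at level $\sqrt{\eta_k}$ therefore gives
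$$
\mathbb P^\gamma\big(\zeta_k\ne\omega_k(W)\zeta_{k+1}\big)\le C\sqrt{\eta_k}.
$$
Writing $\Pi_{k,j}=\omega_k\cdots\omega_j$, we obtain for all $j>k$
$$
\mathbb P^\gamma\big(\zeta_k\ne\Pi_{k,j}(W)\zeta_{j+1}\big)\le Ce_k.\tag{7.3}
$$

*Third step: a small shift of the noise.* Let $W^j=W+\int_0^\cdot\mathbf 1_{(t_{j+1},2t_{j+1})}\,dr$. The variable $\zeta_{j+1}$ is known at time $t_{j+1}$, and the shift has Cameron–Martin norm $\sqrt{t_{j+1}}$. By Girsanov's theorem, the total variation distance between the laws of $(\zeta_{j+1},W^j)$ and $(\zeta_{j+1},W)$ tends to zero as $j\to\infty$.

The shift adds $\pi+O(\eta_j)$ to $\Phi_j$. For $i<j$ it adds at most $\pi t_{j+1}/t_{i+1}\le\pi\eta_i$ to $\Phi_i$. By (6.6),
$$
\mathbb P^\gamma\big(\Pi_{k,j}(W^j)\ne-\Pi_{k,j}(W)\big)\le Ce_k.
$$
Let $\Psi:C[0,T]\to[-1,1]$ be continuous. As $j\to\infty$,
$$
\begin{aligned}\mathbb E^\gamma[\Psi(W)\Pi_{k,j}(W)\zeta_{j+1}]&=\mathbb E^\gamma[\Psi(W^j)\Pi_{k,j}(W^j)\zeta_{j+1}]+o(1)\\&=-\mathbb E^\gamma[\Psi(W)\Pi_{k,j}(W)\zeta_{j+1}]+O(e_k)+o(1).\end{aligned}
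$$
Together with (7.3), this gives $|\mathbb E^\gamma[\Psi(W)\zeta_k]|\le Ce_k$, with $C$ independent of $\Psi$. Taking the supremum over $\Psi$, we get
$$
\mathbb E^\gamma\big|\mathbb E^\gamma[\zeta_k\mid W]\big|\le Ce_k\to0.
$$
By (7.2), $\mathbb E^\gamma|\bar\gamma_k-B_k|\to0$, and (1.5) follows. If $\gamma$ were a function of $W$, the two limits in (1.5) would contradict each other. ∎

**Corollary 7.2.** *Assume Hypothesis 2.2, let $c(t)=e^{-1/t}$, and let $p,q$ be as in Theorem 7.1. The optimal feedback $b^*$ is unique up to null sets, and (1.4) has a weak solution which is unique in law. It has no strong solution, and pathwise uniqueness fails.*

*Proof.* For $t>0$ the minimizer in $\psi$ is unique. By Proposition 4.1, the optimal systems are exactly the weak solutions of (1.4). They exist and are unique in law by Girsanov's theorem. None is strong, by Theorem 7.1. The Yamada–Watanabe theorem then excludes pathwise uniqueness. ∎

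For $\alpha<1$ this example satisfies the assumptions on the equation and the cost made in [7, Section 2], and its Hamiltonian is continuously differentiable for $t>0$. So the weak solvability of the closed loop equation obtained there cannot be improved to strong solvability.

**Remark 7.3.** The infimum of the cost over strong systems equals the minimum over all systems. Indeed, approximate $b^*$ in $dt\otimes\mathbb P$-measure by $[0,1]$-valued adapted step processes. For these, (1.4) is solved strongly one step at a time, and their costs converge to $Y_0$ by (4.4) and (2.2). In Theorem 7.1 the strong problem therefore has no minimizer.

**Remark 7.4.** Both the memory and the negative values of $q$ are necessary in Theorem 7.1. If $\alpha=1$, then $Z_t$ is a Borel function of $(t,u(t))$ by [10, Theorem 4.1]. The optimal drift is then bounded and Markovian, and [21] gives a strong optimal system for all smooth $p$ and $q$. If $q\ge0$, the cost is convex and continuous on the weakly compact set of controls adapted to $W$, so its minimum there is attained.

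Theorem 7.1 makes no claim about kernels other than the fractional one, about time independent state weights, or about control weights bounded away from zero.
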